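# ASYMPTOTIC NORMALITY OF THE PARTIAL $L_q$ NORM ESTIMATOR: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

We give a short proof of the limit theorem of Linton (2001) for the partial $L_q$ norm estimator of an additive regression model. Ordinary integration by parts replaces the fractional calculus and generalized functions of the original argument. The theorem as printed needs further hypotheses, as three examples show. We add conditional uniform integrability of the squared errors, a nonzero slope for the estimating equation and, for some $q>\frac32$, regularity at the zero set of the centered regression function. An integer bias order $r>d-1$ then suffices for every $q\ge1$, and we obtain the exact normalization for $1<q\le\frac32$.

## 1. INTRODUCTION

Additivity allows a regression function of $d$ covariates to be estimated at a one-dimensional rate (Stone, 1985). One way to attain this rate is to average a pilot estimator over all covariates but one, as in Tjøstheim and Auestad (1994), Newey (1994), and Linton and Nielsen (1995). Linton (2001) replaced the average by an $L_q$ location measure. His main result, Theorem 2, says that the resulting estimator is asymptotically normal, with the one-dimensional rate for $q>\frac32$, the two-dimensional rate for $q=1$, and a fractional rate in between.

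The published proof treats these ranges separately. The middle range uses fractional integration by parts, truncation, and a subsequence argument, and is outlined for a bivariate special case. The case $q=1$ uses Dirac functions on manifolds. Each range also relies on a uniform linearization of the estimating equation, which is asserted there without proof.$^1$

In this paper we give a complete proof based on two observations. First, the estimating equation is monotone, so it need only be expanded at one point at a time. This device is classical; see Huber (1964) and Hjort and Pollard (1993). Second, for $1\le q<2$, one integration by parts gives an exact formula for the linearization error near the singularity, namely (A.8) below. Pointwise second moments of the pilot and its gradient are enough to bound this error. We need no uniform convergence rate for the stochastic part of the pilot, and we never locate its level sets.

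Integrating by parts to use the smoothness of the weight is Linton's idea; he applies it to the linear term, and we apply it to the remainder too. The vector field we use is familiar from the construction of surface measures (e.g., Da Prato, Lunardi, and Tubaro, 2016). For $q=1$, the surface integral that serves as derivative also appears in Chernozhukov, Fernández-Val, and Luo (2018) and Chen and Gao (2025). Qiao (2021) proves a central limit theorem for such integrals of a kernel density estimator, with a variance of the same form as ours. He handles nonlinear functionals through a diffeomorphism between the true and estimated level sets.

We prove all three parts of Linton's theorem, with his bandwidths and normalizations, when the order $r$ of the pilot's bias is an integer, as the order of a kernel is. We do not prove it under the printed assumptions alone, because under those it is false. Section 3.2 lists what we add, gives counterexamples, and identifies a small range of noninteger $r$ that we do not cover.

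## 2. ESTIMATION

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed (i.i.d.), where $X_i\in\mathbb R^d$, $d\ge2$, has density $f$. Let $m(x)=m_1(x_1)+\dots+m_d(x_d)$ be the regression function and $\hat m$ a pilot estimator. Fix a direction $k$ and a point $x_k$. We write $z$ and $Z_i$ for the other coordinates of $x$ and $X_i$, and we suppress $x_k$, so that $m(z)$ means $m(x_k,z)$.

Let $p$ be a probability density on $\mathbb R^{d-1}$ with compact support $A$, and let $q\ge1$. The target $\tau$ minimizes $\int|m(z)-t|^qp(z)\,dz$ over a compact set $T$ and lies in its interior. As a function of $x_k$ it equals $m_k(x_k)$ plus a constant. Put

$$g=m-\tau,\qquad M=\{z\in A:g(z)=0\},\qquad \psi(t)=\operatorname{sign}(t)|t|^{q-1},$$

$$G_n(t)=\int\psi(\hat m(z)-t)\,p(z)\,dz .$$

The estimator $\hat\tau$ is any minimizer over $T$ of $\int|\hat m-t|^qp\,dz$, or any zero of $G_n$. The criterion is convex with subgradient $-qG_n$. Hence, for $t\in T$,

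$$G_n(t)<0\ \Rightarrow\ \hat\tau\le t,\qquad G_n(t)>0\ \Rightarrow\ \hat\tau\ge t. \tag{1}$$

## 3. ASYMPTOTICS

### 3.1. Asymptotic Normality

Following Linton, we suppose that on $A$ the pilot has the representation $\hat m-m=S_n+B_n+R_n$, where $B_n$ is nonrandom and

$$S_n(z)=\frac{a(z)}{nh^d}\sum_{i=1}^nK\Big(\frac{x_k-X_{ki}}h\Big)\mathbf K\Big(\frac{z-Z_i}h\Big)\eta_i,\qquad \mathbf K(u)=\prod_{j=1}^{d-1}K(u_j). \tag{2}$$

**Assumption A.**

(a) The pairs $(X_i,\eta_i)$ are i.i.d. with $E(\eta_i|X_i)=0$. On a neighborhood of $\{x_k\}\times A$, the functions $f$ and $\sigma^2(x)=E(\eta_i^2|X_i=x)$ are continuous, and
$$\sup_xE[\eta_i^2\mathbf 1(|\eta_i|>c)\mid X_i=x]\to0\quad\text{as }c\to\infty.$$

(b) On $A$, the function $g$ is bounded, and $p$ and $a$ are Lipschitz.

(c) The kernel $K$ is symmetric, continuously differentiable, and compactly supported, and $\int K=1$.

(d) On $A$, the functions $h^{-r}B_n$ are uniformly bounded and converge pointwise to $\chi$. Also, $\sup_A|R_n|=o_p(n^{-r/(2r+1)})$.

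Each of the next assumptions is imposed only for the stated values of $q$.

**Assumption B1** ($q<3$, $q\ne2$). The function $g$ is continuous on $A$. In a neighborhood of $M$ it is continuously differentiable with $\nabla g\ne0$.

**Assumption B2** ($q<2$). In a neighborhood of $M$ in $\mathbb R^{d-1}$, $g$ is twice continuously differentiable and $p$ is Lipschitz.

**Assumption B3** ($q=1$). For each coordinate $z_j$, we have $\partial_j(\hat m-m)=S_{nj}+O_p(h^{r-1})$ uniformly on $A$. Here $S_{nj}$ is given by (2) with $\mathbf K$ replaced by $h^{-1}\partial_j\mathbf K$ and $a$ by a bounded function $a_j$.

Near $M$, let $\lambda_y$ be surface measure on $\{g=y\}$ divided by $|\nabla g|$; surface measure is counting measure if $d=2$. The derivative of the estimating equation is the finite measure

$$d\nu=\psi'(g)\,p\,dz\quad(q>1),\qquad d\nu=2p\,d\lambda_0\quad(q=1).$$

Define

$$\Gamma=\nu(A),\qquad \beta_n=\Gamma^{-1}\!\int B_n\,d\nu,\qquad \beta=\Gamma^{-1}\!\int\chi\,d\nu .$$

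With $\kappa=\max\{1,4-2q\}$, the stochastic error has order $\epsilon_n$, where

$$\epsilon_n^2=\frac1{nh^\kappa}\quad(q\ne\tfrac32),\qquad \epsilon_n^2=\frac{\log(1/h)}{nh}\quad(q=\tfrac32).$$

Finally, let $\Omega=\|K\|_2^2\,a^2p^2\sigma^2f$ and $\Lambda(z,y)=\partial_y\int\psi(y+u\cdot\nabla g(z))\mathbf K(u)\,du$, and put

$$v=\begin{cases}\int\psi'(g)^2\,\Omega\,dz,&q>\frac32,\\[3pt] \frac12\int\Omega\,d\lambda_0,&q=\frac32,\\[3pt] \iint\Lambda(z,y)^2\,\Omega(z)\,\lambda_0(dz)\,dy,&1\le q<\frac32.\end{cases}$$

**THEOREM 1.** *Suppose that Assumptions A and B1–B3 hold, that $\Gamma>0$, and that*

$$r>d-1\ \text{ if }q\ge2,\qquad r>d-\max\{q-1,\,2-q\}\ \text{ if }q<2. \tag{3}$$

*For integer $r$, both conditions read $r>d-1$. Let $\gamma>0$ and $h=\gamma n^{-1/(2r+\kappa)}$. If $1<q\le\frac32$, the choice $h=\gamma(\log n/n)^{1/(2r+\kappa)}$ is also allowed. Then $v<\infty$, $h^{-r}\beta_n\to\beta$, and*

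$$\epsilon_n^{-1}(\hat\tau-\tau-\beta_n)\Rightarrow N(0,\,v/\Gamma^2).$$

*Assumption B2 may be omitted if $\frac32<q<2$ and $2r(q-1)>q(d-1)$.*

We have $v>0$ if $a\sigma^2f$ has no zero on $A$ and, when $q\le\frac32$, $p$ is positive somewhere on $M$. Substituting the bandwidths gives the following.

**COROLLARY 1.** *Suppose that the assumptions of Theorem 1 hold.*

(i) *If $q\ne\frac32$ and $h=\gamma n^{-1/(2r+\kappa)}$, then*
$$n^{r/(2r+\kappa)}(\hat\tau-\tau)\Rightarrow N\big(\gamma^r\beta,\ \gamma^{-\kappa}v/\Gamma^2\big).$$

(ii) *If $q=\frac32$ and $h=\gamma(\log n/n)^{1/(2r+1)}$, then*
$$(n/\log n)^{r/(2r+1)}(\hat\tau-\tau)\Rightarrow N\big(\gamma^r\beta,\ v/\{(2r+1)\gamma\Gamma^2\}\big).$$

(iii) *If $1<q\le\frac32$ and $h=\gamma(\log n/n)^{1/(2r+4-2q)}$, then $\hat\tau-\tau=O_p(h^r)$, and so*
$$\frac{n^{r/(2r+4-2q)}}{\log n}\,(\hat\tau-\tau)\to_p0 .$$

### 3.2. Comparison with the Original Statement

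Parts (a) and (c) of Linton's Theorem 2 are Corollary 1(i) with $q>\frac32$ and $q=1$. Part (b) is Corollary 1(iii). Thus the printed normalization in part (b) forces the limiting mean and variance to be zero. Theorem 1 gives the exact normalization for the same bandwidth.

In parts (b) and (c), Linton's assumptions imply B1–B3, with the components normalized as in his proof so that $g=\sum_{\ell\ne k}m_\ell$. There we ask for less than he does. Condition (3) replaces $r>\max\{3,d+1\}$. His expansions of three derivatives of $\hat m$ are replaced by one derivative when $q=1$ and by none when $q>1$.

Three matters are left implicit in the original. We take the continuity of $f$ and $\sigma^2$ to hold near the slice $\{x_k\}\times A$, the convergence of the normalized bias to be bounded, and $m$ to be bounded on $A$. Beyond these, we add the following:

- the uniform integrability in A(a), which is automatic for bounded $\eta_i$ and for $\eta_i$ independent of $X_i$;
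- the condition $\Gamma>0$, which Linton's proof uses;
- in part (a), Assumption B1 when $q<3$ and $q\ne2$ (his proof invokes his own B1), and Assumption B2 when $q<2$ and $2r(q-1)\le q(d-1)$.

Part (a) with $q<2$ and a noninteger $r\in(d-1,\,d+1-q]$ lies outside (3), and we make no claim about it.

The next examples show that uniform integrability, B1, and B2 cannot simply be deleted. In each, $k=1$, $x_1=0$, $m(x)=g(z)$, $\tau=0$, and $X$ is uniform on a large cube centered at the origin. We take $a=1$, $B_n=R_n=0$, $K$ smooth with $K(0)>0$, and $h=n^{-1/(2r+1)}$. All the printed hypotheses of part (a) hold, yet $h^{-r}\hat\tau$ has no normal limit, degenerate or not. The verifications are in the Appendix.

**Example 1** (no uniform integrability). Let $q=d=2$, $r=3$, $g(z)=z$, and let $p$ be smooth and even. Put $b=\min\{|X_1|,1\}^3$. Given $X$, let $\eta=\pm1/b$ with probability $b^2/2$ each, and $\eta=0$ otherwise. Then $\sigma^2=1$.

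**Example 2** (a critical zero). Let $q=\frac74$, $d=2$, $r=8$, $g(z)=z^3$, and let $p$ be smooth and even with $p(0)>0$. Let $\eta$ be standard normal and independent of $X$.

**Example 3** (a jump of $p$ along $M$). Let $q=\frac74$, $d=r=8$, $g(z)=z_1$, and let $\eta$ be as in Example 2. Take $A=([-2,-1]\cup[0,1])\times[0,1]^6$, with $p$ constant on each of the two boxes and $\int\psi(g)p\,dz=0$.

## 4. CONCLUSION

Under the conditions of Theorem 1, the partial $L_q$ estimator is asymptotically linear in the pilot for every $q\ge1$. The different rates arise only in the variance of the linear term. That variance involves the integral of $|y|^{2q-4}$ cut off at $|y|=h$, which explains both the threshold $q=\frac32$ and the fractional exponent below it.

## NOTE

1. The published paper abridges Linton (1999), to which it refers for the limiting constants and the background on fractional integration. We have not seen that manuscript, and our comparisons are with the published version.

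## APPENDIX

Throughout, $n$ is large, $C$ denotes constants, and $a$ is extended to a bounded Lipschitz function on $\mathbb R^{d-1}$.

**Orders of magnitude.** Put $\omega_n=(nh^d)^{-1/2}$. The summands in (2) are independent and centered, so for almost every $z\in A$,

$$E\big[S_n(z)^2+h^2|\nabla S_n(z)|^2\big]\le C\omega_n^2. \tag{A.1}$$

Likewise $E[h^2S_{nj}(z)^2]\le C\omega_n^2$ under B3. Either bandwidth gives $\epsilon_n=h^{r+o(1)}$ and $\omega_n^2=h^{2r+\kappa-d+o(1)}$. Substituting the bandwidths and using $r>d-1$, we also find

$$n^{-r/(2r+1)}=O(\epsilon_n),\qquad h^r+\epsilon_n=O(\omega_n),\qquad \omega_n^2=o(\epsilon_n). \tag{A.2}$$

**Two inequalities.** For $y\ne0$,

$$\begin{aligned}|\psi(y+e)-\psi(y)|&\le C|y|^{q-1-\theta}|e|^\theta&&\text{if }q-1\le\theta\le1,\\ |\psi(y+e)-\psi(y)-\psi'(y)e|&\le C|y|^{q-2-\theta}|e|^{1+\theta}&&\text{if }\max\{0,q-2\}\le\theta\le1.\end{aligned} \tag{A.3}$$

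By homogeneity it suffices to take $y=1$ and compare the two sides as $e\to0$ and as $|e|\to\infty$.

**The zero set.** Under B1, choose a bounded open set $\mathcal O\supset M$ whose closure lies in the neighborhoods named in the assumptions. Choose $0<\delta<\inf_{A\setminus\mathcal O}|g|$, and let $N=\{z\in A:|g|\le\delta\}$, a compact subset of $\mathcal O$. Near each point of $N$ we may use $g$ as a coordinate. For $F$ vanishing off $A$, this gives the coarea formula

$$\int_NF\,dz=\int_{-\delta}^\delta\int F\,d\lambda_y\,dy,\qquad\text{with }\sup_{|y|\le\delta}\lambda_y(A)<\infty. \tag{A.4}$$

It also shows that the inner integral is continuous in $y$ when $F$ is continuous on $\mathcal O$. In particular, $M$ is a null set and $\int_A|g|^{-\alpha}dz<\infty$ for $\alpha<1$. For every $q$, the population criterion is therefore differentiable at $\tau$, and $\int\psi(g)p\,dz=0$.

Under B2, the field $V=\nabla g/|\nabla g|^2$ is Lipschitz on $\mathcal O$ and satisfies $V\cdot\nabla g=1$. Whenever $FpV$ is Lipschitz with compact support in $\mathcal O$,

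$$\int F\,d\nu=-\int\psi(g)\operatorname{div}(FpV)\,dz. \tag{A.5}$$

For $q>1$ this is integration by parts, since $V\cdot\nabla\psi(g)=\psi'(g)$ is locally integrable. For $q=1$ it is the divergence theorem on each side of $\{g=0\}$.

The first lemma is deterministic. Let $N_h=\{z\in\mathcal O:p>0,\ |g|<h\}$, which is open under B2.

**LEMMA 1.** *Let $1\le q<2$, $q-1<\theta<1$, and $h\le\delta$, and assume A(b), B1, and B2. Let $e$ be bounded and measurable on $A$, and locally Lipschitz with bounded gradient on $N_h$. Put $\bar e=|e|+h|\nabla e|\mathbf 1_{N_h}$. Then*

$$\Big|\int\psi(g+e)p\,dz-\int e\,d\nu\Big|\le C\int_AW_h\,\bar e^{\,1+\theta}dz,\qquad W_h=\frac{|g|^{q-1-\theta}}{h+|g|}, \tag{A.6}$$

*and $\int_AW_h\,dz\le Ch^{q-1-\theta}$.*

**Proof.** The last bound follows from (A.4), because $-1<q-1-\theta<0$. Let $D=\psi(g+e)-\psi(g)$, so that the quantity to be bounded is $\int Dp\,dz-\int e\,d\nu$. Split both integrals using the weights $1-\phi$ and $\phi$, where $\phi=(1-|g|/h)_+$.

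The first part is $\int(1-\phi)\{D-\psi'(g)e\}p\,dz$. This holds also for $q=1$, because $1-\phi$ vanishes on $M$. Since $1-\phi\le2|g|/(h+|g|)$, the second inequality in (A.3) gives the required bound.

For the second part, let $U=\phi pV$ and $\rho(t)=|t|^q/q$. The field $U$ is Lipschitz and vanishes off $N_h$, with $|U|\le C$ and $|\operatorname{div}U|\le C/h$. Its product with a bounded function having bounded gradient on $N_h$ is again Lipschitz. By the chain rule, almost everywhere,

$$U\cdot\nabla\{\rho(g+e)-\rho(g)\}=D\phi p+\psi(g+e)\,U\cdot\nabla e. \tag{A.7}$$

Integrate the left side by parts, and apply (A.5) with $F=\phi e$, to obtain

$$\begin{aligned}\int D\phi p\,dz&=-\int\{\rho(g+e)-\rho(g)\}\operatorname{div}U\,dz-\int\psi(g+e)\,U\cdot\nabla e\,dz,\\ \int\phi e\,d\nu&=-\int\psi(g)\,e\operatorname{div}U\,dz-\int\psi(g)\,U\cdot\nabla e\,dz .\end{aligned}$$

Subtracting, with $H=\rho(g+e)-\rho(g)-\psi(g)e$, we have

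$$\int D\phi p\,dz-\int\phi e\,d\nu=-\int_{N_h}\big(H\operatorname{div}U+D\,U\cdot\nabla e\big)\,dz. \tag{A.8}$$

Because $\psi=\rho'$ is monotone, $|H|\le|D||e|$. The integrand is thus at most $C|D|\bar e/h$ in absolute value. On $N_h$ we have $1/h\le2/(h+|g|)$, so the first inequality in (A.3) completes the proof. ■

**LEMMA 2.** *Under the assumptions of Theorem 1, $v<\infty$ and $\epsilon_n^{-1}\int S_n\,d\nu\Rightarrow N(0,v)$.*

**Proof.** We have

$$\int S_n\,d\nu=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x_k-X_{ki}}h\Big)w_h(Z_i)\eta_i,\qquad w_h(z)=h^{1-d}\!\int\mathbf K\Big(\frac{z'-z}h\Big)a(z')\,\nu(dz').$$

The function $w_h$ vanishes outside an $O(h)$ neighborhood of $A$. With $\pi(z)=\|K\|_2^2\,\sigma^2(x_k,z)f(x_k,z)$, the variance of the sum is therefore $(nh)^{-1}\{\int w_h^2\pi\,dz+o(\|w_h\|_2^2)\}$. We show below that

$$(nh\epsilon_n^2)^{-1}\int w_h^2\,\pi\,dz\to v<\infty. \tag{A.9}$$

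The same calculation with $1$ in place of $\pi$ gives $\|w_h\|_2^2=O(nh\epsilon_n^2)$.

It follows that $\epsilon_n^{-1}\int S_n\,d\nu=\sum_i\ell_n(X_i)\eta_i$ has variance tending to $v$, and that $nE\ell_n(X_i)^2=O(1)$. The crude bound $|w_h|\le Ch^{1-d}$ gives $\sup|\ell_n|\le C\omega_n^2/\epsilon_n\to0$. For each $c>0$, the Lindeberg sum is then at most

$$nE\ell_n(X_i)^2\cdot\sup_xE\big[\eta_i^2\mathbf 1(|\eta_i|>c/\sup|\ell_n|)\mid X_i=x\big],$$

which tends to zero by A(a). It remains to prove (A.9).

*Case $q>\frac32$.* The function $a\psi'(g)p$ is square integrable, by (A.4) if $q<2$ and by boundedness otherwise. Its mollification $w_h$ converges to it in $L^2$, and $nh\epsilon_n^2=1$.

*Case $q\le\frac32$.* Shifting $u$ by $yV(z)$ in the definition of $\Lambda$ shows that, for $z\in\mathcal O$,

$$\Lambda(z,y)=-\int\psi(y+u\cdot\nabla g(z))\,V(z)\cdot\nabla\mathbf K(u)\,du .$$

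Thus $\Lambda$ is continuous, and bounded for bounded $y$. For large $|y|$ it equals $\int\psi'(y+u\cdot\nabla g(z))\mathbf K(u)\,du$. Hence, uniformly in $z$,

$$|\Lambda(z,y)|\le C(1+|y|)^{q-2},\qquad |y|^{2-q}\Lambda(z,y)\to q-1\ \text{ as }|y|\to\infty. \tag{A.10}$$

We claim that, uniformly in $z$,

$$w_h(z)=\mathbf 1_N(z)\,h^{q-2}a(z)p(z)\,\Lambda(z,g(z)/h)+O(1). \tag{A.11}$$

Let $I$ be a cube centered at zero that contains the support of $\mathbf K$. If $z+hI$ misses $N$, then $\nu$ has a bounded density there and (A.11) is clear. Otherwise $z+hI\subset\mathcal O$. Since $apV$ is Lipschitz, (A.5) and the substitution $z'=z+hu$ give

$$w_h(z)=-h^{-1}a(z)p(z)\int_I\psi(g(z+hu))\,V(z)\cdot\nabla\mathbf K(u)\,du+O(1).$$

Let $l(u)=g(z)+hu\cdot\nabla g(z)$. Both $g(z+hu)$ and $l(u)$ lie between the numbers $l(u)\pm Ch^2=l(u\pm ChV(z))$. By monotonicity of $\psi$,

$$\int_I|\psi(g(z+hu))-\psi(l(u))|\,du\le\int_{I+ChV(z)}\psi(l)\,du-\int_{I-ChV(z)}\psi(l)\,du=O(h),$$

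because $\psi(l)$ is bounded and the two cubes differ by a set of volume $O(h)$. So we may replace $g(z+hu)$ by $l(u)$, and the homogeneity of $\psi$ yields (A.11) without the indicator. The indicator can be inserted because, for $z\notin N$, either $p(z)=0$ or $|g(z)|>\delta$. In the latter case $h^{q-2}\Lambda(z,g(z)/h)=O(1)$ by (A.10).

Since $nh\epsilon_n^2\to\infty$, the $O(1)$ term in (A.11) does not affect (A.9). By (A.4), the leading term contributes

$$h^{2q-3}\int_{|y|\le\delta/h}J(hy,y)\,dy,\qquad J(s,y)=\int\Lambda(z,y)^2\,\Omega(z)\,\lambda_s(dz),$$

and $J$ is continuous in $s$.

If $q<\frac32$, then $nh\epsilon_n^2=h^{2q-3}$. The bound $J\le C(1+|y|)^{2q-4}$ is integrable, so dominated convergence gives (A.9).

If $q=\frac32$, then $nh\epsilon_n^2=\log(1/h)$. By (A.10), $|y|J(s,y)\to\frac14\int\Omega\,d\lambda_s$ as $|y|\to\infty$, uniformly in $s$, and the limit is continuous at $s=0$. The integral is therefore $\{\frac12\int\Omega\,d\lambda_0+o(1)\}\log(1/h)$. ■

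**Proof of Theorem 1.** Bounded convergence gives $h^{-r}\beta_n\to\beta$. Fix $t\in\mathbb R$, and put

$$t_n=\beta_n+t\epsilon_n,\qquad e_n=\hat m-m-t_n,\qquad b_n=\sup_A|e_n-S_n| .$$

By A(d) and (A.2), $b_n=O_p(h^r+\epsilon_n)=O_p(\omega_n)$. We show below that

$$G_n(\tau+t_n)=\int\psi(g+e_n)p\,dz=\int e_n\,d\nu+o_p(\epsilon_n). \tag{A.12}$$

Since $\int B_n\,d\nu=\Gamma\beta_n$ and $\int R_n\,d\nu=o_p(\epsilon_n)$, this and Lemma 2 give

$$\epsilon_n^{-1}G_n(\tau+t_n)=\epsilon_n^{-1}\!\int S_n\,d\nu-\Gamma t+o_p(1)\Rightarrow N(-\Gamma t,v).$$

By (1),

$$\Pr\{G_n(\tau+t_n)<0\}\le\Pr\{\hat\tau\le\tau+t_n\},\qquad \Pr\{\hat\tau<\tau+t_n\}\le\Pr\{G_n(\tau+t_n)\le0\}.$$

For every $t\ne0$, both probabilities involving $G_n$ tend to $\Pr\{N(0,v/\Gamma^2)\le t\}$. The theorem follows once (A.12) is proved.

*Case $q<2$.* We have $\kappa+q-2=\max\{q-1,2-q\}$, so (3) says that $h^{q-2}\omega_n^2/\epsilon_n=h^{c+o(1)}$ for some $c>0$. We can therefore fix $\theta\in(q-1,1)$ so close to one that $h^{q-1-\theta}\omega_n^{1+\theta}=o(\epsilon_n)$.

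Consider a random function $e$ as in Lemma 1 for which $\bar e\le\xi_n+O_p(\omega_n)$ uniformly on $A$, where $E\xi_n(z)^2\le C\omega_n^2$ almost everywhere. By Jensen's and Markov's inequalities, the right side of (A.6) is $O_p(h^{q-1-\theta}\omega_n^{1+\theta})=o_p(\epsilon_n)$.

If $q=1$, then $e_n$ is such a function, by (A.1) and B3, and (A.12) follows.

If $q>1$, let $e_n^\pm$ equal $S_n\pm b_n$ on $N_h$ and $e_n$ elsewhere. Both are such functions by (A.1), and $e_n^-\le e_n\le e_n^+$. Moreover, by (A.4),

$$\int|e_n^\pm-e_n|\,d\nu\le2b_n\,\nu(N_h)=O_p(h^{r+q-1+o(1)})=o_p(\epsilon_n).$$

Now (A.12) follows from the monotonicity of $\psi$.

If $q>\frac32$ and $2r(q-1)>q(d-1)$, we can bypass Lemma 1. Apply the second inequality in (A.3) with $\theta$ just below $q-1$. Then $|g|^{q-2-\theta}$ is integrable, and the error in (A.12) is $O_p(\omega_n^{1+\theta})=o_p(\epsilon_n)$. Neither this argument nor the case $q>\frac32$ of Lemma 2 uses B2.

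*Case $q\ge2$.* For $q=2$ there is no error in (A.12). For $2<q<3$, (A.3) with $\theta=1$ bounds the error by $C\int_A|g|^{q-3}e_n^2\,dz$. This is $O_p(\omega_n^2)=o_p(\epsilon_n)$ by (A.1), (A.2), and (A.4).

For $q\ge3$, Taylor's theorem gives the bound $C\int_A(|g|+|e_n|)^{q-3}e_n^2\,dz$. This is again $O_p(\omega_n^2)$, provided that $\sup_A|S_n|=O_p(1)$. To check the proviso, cover $A$ by $O(h^{1-d})$ cubes of side $h$. On the $j$th cube,

$$|S_n|\le\zeta_j=\frac C{nh^d}\sum_{i=1}^n|\eta_i|\mathbf 1(X_i\in I_j)$$

for a cube $I_j\subset\mathbb R^d$ of side $O(h)$. We have $E\zeta_j\le C$ and

$$E\max_j(\zeta_j-E\zeta_j)^2\le\sum_j\operatorname{var}\zeta_j\le Ch^{1-d}\omega_n^2=O(h^{2(r+1-d)})\to0 .$$

Hence $\max_j\zeta_j=O_p(1)$. ■

**Verification of Example 1.** Unless it is truncated by $T$, the estimator is $\hat\tau=(nh)^{-1}\sum_iK(X_{1i}/h)w_h(Z_i)\eta_i$, and $w_h\to p$ uniformly. Since $nh^7=1$, for each $c>0$ the number of $i$ with $|X_{1i}|\le ch$ and $\eta_i\ne0$ has a nondegenerate Poisson limit.

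With probability bounded away from zero, the sum therefore has no nonzero term. Also with probability bounded away from zero, it has exactly one, and that term has $|X_{1i}|\le ch$ and $p(Z_i)\ge c$ for a small fixed $c$. In that event $|\hat\tau|$ is at least a constant times $(nh)^{-1}h^{-3}=h^3$. Any limit law of $h^{-3}\hat\tau$ thus has an atom at zero and also has mass elsewhere, so it is not normal. ■

**Verification of Example 2.** Here $\omega_n=h^{15/2}$. With $\theta=\frac1{13}$, the function $|g|^{q-2-\theta}$ is integrable and $\omega_n^{1+\theta}=o(h^8)$. Hence (A.3) gives $G_n(th^8)=\int S_n\,d\nu+O_p(h^8)$ for each $t$.

The density $\frac34|z|^{-3/4}p$ of $\nu$ is not square integrable, so $\|w_h\|_2\to\infty$ by Fatou's lemma. The sum $\int S_n\,d\nu$ has standard deviation of exact order $h^8\|w_h\|_2$. After standardization it is asymptotically normal, by the Lindeberg argument of Lemma 2. Therefore $\Pr\{G_n(th^8)<0\}\to\frac12$ for every $t$, and by (1) the sequence $h^{-8}\hat\tau$ is not tight. ■

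**Verification of Example 3.** Repeat the proof of Lemma 1 with $V$ the first unit vector and $e=S_n-th^8$. The only change is that integrating (A.7) produces a boundary term on the face $\{z_1=0\}$ of $A$. The remaining terms are bounded as in Theorem 1. For some $c>0$,

$$G_n(th^8)=-c\,\Xi_n+O_p(h^8),\qquad \Xi_n=\int_{A\cap\{z_1=0\}}|e|^{7/4}\,dz_2\cdots dz_7 .$$

Uniformly on that face, $Ee^2\asymp\omega_n^2$ and $Ee^4=O(\omega_n^4)$, where $\omega_n=h^{9/2}$. By Hölder's inequality, $E\Xi_n\asymp\omega_n^{7/4}=h^{63/8}$ and $E\Xi_n^2=O(\omega_n^{7/2})$. The Paley–Zygmund inequality gives

$$\Pr(\Xi_n\ge\tfrac12E\Xi_n)\ge\frac{(E\Xi_n)^2}{4E\Xi_n^2}\ge c'>0$$

for large $n$, with $c'$ independent of $t$. Since $h^{63/8}/h^8\to\infty$, we have $\liminf\Pr\{G_n(th^8)<0\}\ge c'$ for every $t$. By (1), the sequence $h^{-8}\hat\tau$ is not tight. ■
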